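\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\title{Balancing Matrices for Optimal Eigenvalue Conditioning\\ Using Logarithmic Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
Eigenvalue solvers begin by balancing their input, that is, by applying a
diagonal similarity that equalizes row and column norms. The aim is to make
the eigenvalues less sensitive to rounding. The scaling that best serves this
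aim depends on the eigenvectors, and the usual way to compute those accurately
requires a good scaling to begin with.

We break this circle. Let $A$ be an $n\times n$ complex matrix with distinct
eigenvalues. Our randomized floating point algorithm finds a diagonal similarity
that minimizes the standard first-order bound on the eigenvalue errors to within
a factor of $1+\eps$. It uses $O(\log(nK/\eps))$ bits of precision, where $K$ is
a given upper bound on the ratio of the eigenvalue sensitivity \emph{under the
best scaling} to the smallest eigenvalue gap. It performs
$\tilde O(n^{3.5}+\eps^{-2}n^3)$ operations, and $\tilde O(\eps^{-2}n^3)$ if the
spectrum is known to be real.

Classical balancing has no guarantee of this kind. We give banded matrices whose
eigenvalue condition numbers are all at most $2$, and all become $2^{\Omega(n)}$
under accurate strict balancing in any fixed $L_p$ norm, $p<\infty$. Moreover,
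every rule that looks only at the magnitudes of the entries misses the optimum
by a factor of $2^{\Omega(n)}$ on some input.
\end{abstract}

\thispagestyle{empty}
\newpage
\setcounter{page}{1}

\section{Introduction}

\paragraph{Problem statement and motivation.}
Osborne~\cite{Osborne} proposed replacing a matrix $A$ by $DAD^{-1}$, with $D$
diagonal, before computing its eigenvalues. A backward stable solver applied to
$B=DAD^{-1}$ returns the eigenvalues of some $B+\Delta$ with
$\|\Delta\|_F\le\delta\|B\|_F$, where $\delta$ is proportional to the unit
roundoff. A simple eigenvalue $\lambda_j$ then moves by at most
$\kappa_j(B)\|\Delta\|_F$ to first order, where $\kappa_j(B)$ is its condition
number. So the vector of errors has length at most $\delta\cdot S(B)+O(\delta^2)$,
where
$$
S(B)=\|B\|_F\cdot\Big(\sum_{j=1}^n\kappa_j(B)^2\Big)^{1/2}.
$$
We call $S(B)$ the \emph{sensitivity} of $B$. Balancing in the $L_2$ norm
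minimizes the first factor and ignores the second. This paper is about
minimizing the product. We write $S^*=\inf_D S(DAD^{-1})$.

Given the exact eigenvectors, this is a convex problem. The difficulty is that
the scaling is needed \emph{before} the eigenvectors can be trusted. The input
may be so badly scaled that a backward stable solver guarantees no correct
digits, and this may still be so after balancing. Can the best scaling be found
with roughly the precision that would suffice if we already had it?

\paragraph{Our results.}
We show that it can. Suppose that the eigenvalues of $A$ are distinct, let
$\gamma$ be the smallest distance between two of them, and suppose that we are
given $K\ge S^*/\gamma$. With probability at least $3/4$, our algorithm finds $D$
such that
$$
S(DAD^{-1})\le(1+\eps)\,S^*.
$$
It works in the standard floating point model with $O(\log(nK/\eps))$-bit
significands, and performs $O((\sqrt n+\eps^{-2})\,n^3\log^4(nK/\eps))$
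operations (Theorem~\ref{thm:main}). The term $\sqrt n$ can be dropped if the
eigenvalues are known to be real. Neither bound depends on how the input is
scaled. For $K=S^*/\gamma$, the precision matches, up to a constant factor and
$O(\log(n/\eps))$ additional bits, what a normwise backward error bound needs
under the best scaling just to keep the eigenvalues distinct (see
Section~\ref{sec:prelim}).

We also show that equalizing norms is no substitute
(Theorem~\ref{thm:harm}). For every even $n$ there is a real banded matrix with
bounded entries, a real spectrum, and $\kappa_j\le2$ for all $j$, such that every
strictly $\eps$-balanced scaling of it in the $L_p$ norm has
$\kappa_j\ge2^{n/4-O(\log n)}$ for all $j$. Here $p<\infty$ is fixed and
$\eps\le c_p/n$. Our algorithm handles this matrix, and all of its scalings, with
$O(\log n)$ bits for constant $\eps$, whereas the error bound for the balanced
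matrix is vacuous below $\Omega(n)$ bits. The same example defeats every rule
that chooses $D$ from the magnitudes of the entries.

Our algorithm is considerably more expensive than Osborne's iteration, and its
constants are not tuned for practice. We do not know whether $\tilde O(n^3)$
operations suffice for complex spectra. In that case our bound improves on
running a cubic-time method with $\Omega(n)$-bit numbers, but we do not claim a
gain in bit operations over combining long numbers with fast matrix
multiplication.

\paragraph{Previous work.}
The theory of balancing has concentrated on running time. Osborne~\cite{Osborne}
proved that his iteration converges, and Parlett and Reinsch~\cite{PR} gave the
version on which software is based. Polynomial bounds were obtained by Schulman
and Sinclair~\cite{SS} for a variant in the $L_\infty$ norm, and by Ostrovsky,
Rabani, and Yousefi~\cite{ORY16} for an averaged notion of balance in $L_p$
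norms. The latter authors then showed that a variant reaches \emph{strict}
balance, at every index, in polynomial time~\cite{ORY17}. That paper is our
starting point: we ask whether the condition that it attains achieves the purpose
that motivates it. Faster bounds for the averaged notion are
in~\cite{CMTV,AP,CAD}. These results do not control the numbers $\kappa_j$.

It is known that balancing can do harm. Watkins~\cite{Watkins} reported Hessenberg
matrices whose eigenvalue condition numbers grow by orders of magnitude under
balancing. James, Langou, and Lowery~\cite{JLL} studied the damage to
eigenvectors and proposed a more cautious stopping rule. That rule uses only
magnitudes, so the second part of Theorem~\ref{thm:harm} applies to it. Our
example is a version of a lattice model from non-Hermitian
physics~\cite{Lee,YW}.

On the positive side, optimal scaling of a \emph{given} matrix, which could be a
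matrix of eigenvectors, goes back to Bauer~\cite{Bauer} and is a convex
problem~\cite{BM,DET}. Betcke~\cite{Betcke} describes nearly optimal scalings for
one eigenvalue in terms of its eigenvectors. Chen and Demmel~\cite{CD} use Perron
vectors to scale non-negative matrices, and use random products to estimate row
and column norms. Banks et al.~\cite{Banks} diagonalize any matrix using
polylogarithmic precision, with a backward error that is small in the norm of the
given scaling. We know of no earlier algorithm that approximates $S^*$ with a
working precision governed by the optimal scaling.

\paragraph{Our contribution.}
The second factor of $S$ is the Frobenius norm of a non-negative matrix $Q$ built
from the spectral projectors. So ordinary $L_2$ balancing solves our problem if
it is applied to a suitable combination of $A$ and $Q$. The task is to estimate
$Q$, including tiny entries that the optimal scaling will magnify.

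We rely on an old observation, that entrywise rounding errors are indifferent to
diagonal scaling (see~\cite{Skeel,Higham}). A computation made only of classical
matrix products and linear combinations can be analyzed as if it ran on the
optimally scaled matrix. This excludes adjoints, orthogonalization, and pivoting
by size, so it excludes the usual ways to find eigenvectors. For a real spectrum,
we show that $Q$ can instead be read off the entries of a few random matrices
$\exp(\ii(\alpha A+\beta A^2))$. The quadratic term provides a fourth moment
bound, in the role that four-wise independence plays in~\cite{AMS}. The estimate
is proved accurate only under good scalings, and convexity shows that this is
enough.

We reduce a complex spectrum to a real one by extracting the binary digits of
the real parts of all the eigenvalues at once. Here we use Roberts' iteration for
the matrix sign function~\cite{Roberts}, with a random grid and contour estimates
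as in~\cite{Banks}. The iteration needs inverses. We obtain them by Schulz's
iteration~\cite{Schulz} along a homotopy, a device studied in~\cite{Pan}. Our
homotopy has to pass among the eigenvalues. We show how to choose its steps
without knowing a good scaling, and that $\tilde O(\sqrt n)$ steps along a random
ray suffice.

\section{Preliminaries}\label{sec:prelim}

The input is a complex matrix $A=(a_{kl})_{n\times n}$, $n\ge2$, with distinct
eigenvalues $\lambda_1,\dots,\lambda_n$ and gap
$\gamma=\min_{j\ne k}|\lambda_j-\lambda_k|$. Write $A=\sum_j\lambda_jP_j$, where
the $P_j$ are the spectral projectors. They have rank one, and
$\kappa_j(A)=\|P_j\|_F$. We denote the spectral radius by $\rho$, the matrix of
moduli of the entries of $X$ by $|X|$, and the binary logarithm by $\log$.

A \emph{scaling} is a vector $\x\in\mathbb R^n$, standing for
$D=\diag(e^{x_1},\dots,e^{x_n})$. Put $\|X\|_\x=\|DXD^{-1}\|_F$. For a
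non-negative matrix $C$ let $f_C(\y)=\sum_{k,l}c_{kl}e^{y_k-y_l}$. Then
$\|X\|_\x^2=f_C(2\x)$ for $c_{kl}=|X_{kl}|^2$. In particular, $\ln\|X\|_\x$ is a
convex function of $\x$.

\begin{definition}
Let $Q=(q_{kl})$, where $q_{kl}=\big(\sum_j|(P_j)_{kl}|^2\big)^{1/2}$. The
\emph{sensitivity} of $A$ under $\x$ is
$$
S_A(\x)=S(DAD^{-1})=\|A\|_\x\cdot\|Q\|_\x,
$$
and $S^*=\inf_\x S_A(\x)$. A scaling $\x$ is \emph{admissible} if
$S_A(\x)\le2S^*$.
\end{definition}

Every scaling has $\|Q\|_\x\ge\sqrt n$ and $\|A\|_\x\ge\gamma/\sqrt2$, so
$S^*/\gamma\ge1$. To interpret this ratio, suppose that no perturbation of norm
at most $\delta\|B\|_F$ gives $B=DAD^{-1}$ a multiple eigenvalue. Moving a
diagonal entry of the Schur form shows that $\delta\|B\|_F\le\gamma$, and a
theorem of Wilkinson~\cite{Wilkinson} gives $\kappa_j(B)^2\le1+\delta^{-2}$.
Hence $\log(S^*/\gamma)\le2\log(1/\delta)+O(\log n)$.

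We use the standard model of binary floating point arithmetic, with $b$-bit
significands, unit roundoff $u=2^{-b}$, and no overflow or underflow. (The range
of exponents that we need is discussed at the end of Section~\ref{sec:main}.)
An \emph{operation} is a floating point operation, or an elementary operation on
exponents or on $O(b)$-bit integers. The entries of the input and all random real
numbers are rounded to working precision. Matrices are always multiplied by the
classical method. We need three known facts.

\begin{lemma}[{Higham~\cite[Chapter 3]{Higham}}]\label{lem:fl}
There is an absolute constant $c$ such that, if $cnu\le1$, the error in the
computed product $XY$ is entrywise at most $cnu|X||Y|$, and the error in the
computed combination $\alpha X+\beta Y$ is entrywise at most
$cu(|\alpha||X|+|\beta||Y|)$.
\end{lemma}

\begin{lemma}[from Karp~\cite{Karp}]\label{lem:karp}
If $X$ is not nilpotent, then $O(n^3)$ operations produce a power of two $\mu(X)$
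and a scaling under which all entries have modulus at most $\mu(X)$, such that
under every scaling some entry has modulus at least $\mu(X)/8$. Consequently
$\rho(X)/n\le\mu(X)\le8\|X\|_\x$ for all $\x$.
\end{lemma}

To obtain this form, give each non-zero entry an integer weight $e_{kl}$ with
$|X_{kl}|\le2^{e_{kl}}\le4|X_{kl}|$. Let $h$ be the maximum mean weight of a
cycle (loops included), rounded up, and put $\mu(X)=2^h$. The scaling is given by
shortest path potentials for the lengths $h-e_{kl}$. The lower bound holds
because scaling preserves the product of the entries along a cycle.

\begin{lemma}[Goldberg and Tarjan~\cite{GT}]\label{lem:gt}
In a network with $n$ nodes, $m$ arcs, integer capacities, and integer costs of
modulus at most $U$, a minimum cost circulation and optimal integer dual
potentials can be found with $O(nm\log n\log(nU))$ operations.
\end{lemma}

Our algorithm ends with ordinary balancing problems, to which one could apply
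Osborne's iteration. The following routine reduction gives the time and precision
bounds that we want.

\begin{lemma}\label{lem:balance}
Given a non-negative matrix $C$ that is not nilpotent and $\theta\in(0,1/2]$, we
can find $\y$ with $f_C(\y)\le(1+\theta)\inf f_C$ using
$O(\theta^{-1}n^3\log^3(n/\theta))$ operations and $O(\log(n/\theta))$ bits of
precision.
\end{lemma}

\begin{proof}
Let $\sigma$ be a small constant multiple of $\theta$, and put $\beta=1+\sigma$
and $U=(n/\sigma)^5$. By Lemma~\ref{lem:karp}, after scaling $C$ and multiplying
it by a scalar, its entries are at most $U$ and $\inf f_C\ge U/8$. So we can
afford additive errors of $O(\sigma U)$.

Take any $\y$, sort its coordinates, and shrink to $\ln U$ every larger gap
between consecutive ones. Each term of $f_C$ either does not increase or ends up
at most $1$. The new vector has range at most $n\ln U$. Therefore, raising all
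entries below $U^{-n}$ to $U^{-n}$ increases the infimum by at most $2n^2$. Do so,
round the entries to integer powers $\beta^{e_{kl}}$, and restrict $\y$ to the
form $\mathbf v\ln\beta$ with $\mathbf v\in\mathbb Z^n$. This costs a factor of
$1+O(\sigma)$, and leaves us to minimize $\sum_{k,l}\beta^{e_{kl}+v_k-v_l}$,
where $|e_{kl}|=O(n\sigma^{-1}\log U)$.

Let $J=\lceil\log_\beta(4n^2U)\rceil$. Choose integers
$0\le p_1\le\dots\le p_J$ with $|p_j-\sigma\beta^{j-1}|\le1$, let $p_j=p_J$ for
$j>J$, and put $\psi(z)=\sum_{1\le j\le z}p_j$. Then $|\psi(z)-\beta^z|\le J+1$
for all integers $z\le J$. Consider the objective with $\psi(z)$ in place of
$\beta^z$. Both objectives are at most $3n^2U$ at $\mathbf v=0$, so at a minimizer
of either one all the arguments are below $J$. There the objectives differ by at
most $n^2(J+1)=O(\sigma U)$, so we may minimize the new one.

Finally, $\psi(z)=\sum_{j=0}^{J-1}w_j\max\{0,z-j\}$ for integers $w_j\ge0$. The
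new problem is thus the linear programming dual of a minimum cost circulation
problem, which has an arc $(k,l)$ of capacity $w_j$ and cost $j-e_{kl}$ for each
$j$ and each $k\ne l$. Apply Lemma~\ref{lem:gt}.
\end{proof}

\section{Optimal Balancing}\label{sec:main}

Our procedure, SpectralBalance, is given as Algorithm~\ref{alg:main}. The
subroutines that it needs for complex spectra are in Algorithm~\ref{alg:real}.
Throughout this section, $M$ is the least power of two that is at least
$c_0nK/\eps$, where $c_0\ge64$ is a sufficiently large absolute constant.

\begin{algorithm}[t]
\caption{SpectralBalance($A$, $K$, $\eps$)}\label{alg:main}
\begin{algorithmic}[1]
\State $\theta=\eps/20$, \ $N=\lceil240\,\theta^{-2}\ln(2n)\rceil$
\State Multiply $A$ by a power of two so that $1/4<n\mu(A)\le1/2$
\State $\hat H=A$ if the spectrum is known to be real, and
       $\hat H=\textsc{RealPart}(A)$ otherwise
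\For{$t=1,\dots,N$}
  \State Draw $\alpha_t,\beta_t$ independently and uniformly from $[-M^{10},M^{10}]$
  \State $\hat F_t=\big(I+\ii M^{-25}(\alpha_t\hat H+\beta_t\hat H^2)\big)^{M^{25}}$,
         by repeated squaring
\EndFor
\State Let $\hat R$ have entries $\big(\frac1N\sum_t|(\hat F_t)_{kl}|^2\big)^{1/2}$
\For{every power $\tau$ of $1+\theta$ in $[M^{-3},M^3]$}
  \State Minimize $\tau\|A\|_\x^2+\tau^{-1}\|\hat R\|_\x^2$ to within a factor of
         $1+\theta$, by Lemma~\ref{lem:balance}
\EndFor
\State \textbf{return} the scaling that attained the smallest value
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Making the spectrum real. Here $L=M^7$, and $m$ is the least power of
two with $m\ge4\log M$.}\label{alg:real}
\begin{algorithmic}[1]
\Function{RealPart}{$A$}
  \State Draw $\omega$ uniformly from the unit circle and $\nu$ uniformly from $[-1/2,1/2]$
  \State $X_0=\omega A+\nu I$, \ $T=4\log M$
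  \State \textbf{for} $t=1,\dots,T$ \textbf{do} $X_t=X_{t-1}-2^{-t}\,\textsc{Sign}(X_{t-1})$
  \State \textbf{return} $X_0-X_T$
\EndFunction
\Function{Sign}{$X$}
  \State \textbf{repeat} $\lceil\log(10bM^6)\rceil$ times: $X\gets(X+\textsc{Invert}(X))/2$
  \State \textbf{return} $X$
\EndFunction
\Function{Invert}{$X$}
  \State Draw $\phi$ uniformly from $[0,2\pi)$; \ $s\gets4L$; \ $Y\gets-e^{-\ii\phi}I/s$
  \Loop
    \State \textbf{repeat} $\lceil\log(3b)\rceil$ times:
           $Y\gets Y+Y\big(I-(X-se^{\ii\phi}I)Y\big)$\label{line:schulz}
    \State \textbf{if} $s=0$ \textbf{then return} $Y$
    \State Compute $Y^m$ by repeated squaring, and let $2^h=\mu(Y^m)$
    \State $s\gets\max\{0,\ s-2^{-\lceil h/m\rceil-4}\}$
  \EndLoop
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $c_1$ with the following property. Let $A$ have
distinct eigenvalues, let $K\ge S^*/\gamma$, and let $\eps\in(0,1/2]$. Run
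SpectralBalance($A$, $K$, $\eps$) with $b=c_1\log M=O(\log(nK/\eps))$ bits of
precision. With probability at least $3/4$, it returns a scaling $\hat\x$ with
$S_A(\hat\x)\le(1+\eps)S^*$ after
$$
O\left((\sqrt n+\eps^{-2})\,n^3\log^4(nK/\eps)\right)
$$
operations. If the spectrum is known to be real, the number of operations is
$O(\eps^{-2}n^3\log^4(nK/\eps))$.
\end{theorem}

We prove the theorem through a sequence of lemmas. Assume that $A$ is normalized
as in line 2, which does not change $S^*/\gamma$. By Lemma~\ref{lem:karp},
$|\lambda_j|\le1/2$ for all $j$, so $\gamma\le1$, and $\|A\|_\x\ge1/(32n)$ for all
$\x$. An admissible $\x$ has $\|A\|_\x\|Q\|_\x\le2K\gamma$. It follows that
\begin{equation}\label{eq:sizes}
\gamma\ge1/M,\qquad 1/M\le\|A\|_\x\le M,\qquad 1\le\|Q\|_\x\le M.
\end{equation}

We call a quantity \emph{negligible} if it is at most $uM^c$, where $c$ is an
absolute constant that does not depend on $c_1$. We choose $c_1$ last, so that
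the negligible quantities in the proof are smaller than the fixed powers of $1/M$
that we compare them with. The exponent $c$ must not grow from one pass of a loop
to the next, and we check this for each loop.

Fix an admissible $\x$, and let the columns of $V$ be unit right eigenvectors of
$DAD^{-1}$. We measure errors in the submultiplicative norm
$$
\en X=\|V^{-1}DXD^{-1}V\|_2 .
$$
Distances between matrices refer to this norm. A matrix $Z=\sum_jz_jP_j$ is
called \emph{spectral}. It is diagonal in the basis just used, so
$\en Z=\max_j|z_j|$.

The algorithm does not know $\x$, and none of the random events in the error
analysis depends on $\x$. \emph{The error bounds therefore hold for all admissible
scalings simultaneously.}

\begin{lemma}\label{lem:norm}
Every $X$ satisfies $\en X\le M^2\|X\|_\x$ and $\|X\|_\x\le M^2\en X$. Put
$\eta=M^8u$. A computed product $XY$ has error at most $\eta\en X\,\en Y$, and a
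computed combination $\alpha X+\beta Y$ has error at most
$\eta(|\alpha|\,\en X+|\beta|\,\en Y)$. If $\en{X-Z}\le e\en Z$ and $m$ is a power
of two, then the $m$-th power of $X$, computed by repeated squaring, is within
\begin{equation}\label{eq:power}
\big((1+\eta)^m(1+e)^m-1\big)\,\en Z^m
\end{equation}
of $Z^m$.
\end{lemma}

\begin{proof}
The $j$-th row of $V^{-1}$ has length $\|P_j\|_\x$. So
$\|V\|_F\|V^{-1}\|_F=\sqrt n\,\|Q\|_\x\le M^2$, which gives the first claim. The
norm $\|\cdot\|_\x$ is submultiplicative, and it is a monotone function of the
moduli of the entries. By Lemma~\ref{lem:fl}, the error $\Delta$ in a product has
$\|\Delta\|_\x\le cnu\|X\|_\x\|Y\|_\x$. Converting the three norms costs a factor
of $M^6$. Linear combinations are handled in the same way. Finally, if $e_t$ is
the error after $t$ squarings divided by $\en Z^{2^t}$, then
$1+e_{t+1}\le(1+\eta)(1+e_t)^2$, and~\eqref{eq:power} follows by induction.
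\end{proof}

In the same way, rounding the input and the random scalars causes negligible
errors. The next three lemmas deal with complex spectra.

\begin{lemma}\label{lem:invert}
Let $Z$ be spectral, with $1/L\le|z_j|\le L$ for all $j$. Put
$d(\zeta)=\min_j|\zeta-z_j|$, and call the angle $\phi$ \emph{clear} if
$d(se^{\ii\phi})\ge L^{-4}$ for all $s\ge0$. If $\phi$ is clear and
$\en{X-Z}\le L^{-7}$, then \textsc{Invert}$(X)$ returns $X^{-1}$ with negligible
error. It makes $O(1+\ell(\phi))$ passes through its loop, where
$$
\ell(\phi)=\int_0^{4L}\frac{ds}{d(se^{\ii\phi})}.
$$
A uniformly random $\phi$ is clear with probability at least $1-L^{-2}$, and
$\E\,\ell(\phi)=O(\sqrt n\log M)$.
\end{lemma}

\begin{proof}
Consider one pass, and write $\zeta=se^{\ii\phi}$, $d=d(\zeta)$, $W=X-\zeta I$,
and $G=(Z-\zeta I)^{-1}$. Then $\en G=1/d$, and a Neumann series gives
$\en{W^{-1}}\le2/d$ and $\en{W^{-1}-G}\le2L^{-3}/d$.

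We show by induction that the residual $r=\en{I-WY}$ is at most $1/2$ when a
pass begins. In the first pass it is $\en X/(4L)\le1/3$, up to a negligible
error. An exact step of line~\ref{line:schulz} squares the matrix $I-WY$. As long
as $r\le1/2$ we have $\en Y\le3L^4$ and $\en W\le6L$. So a computed step gives a
residual of at most $r^2+e\le\max\{\frac32r^2,3e\}$, for a negligible $e$ that is
the same in all steps and passes. After line~\ref{line:schulz} the residual is
at most $\max\{(3/4)^{3b},3e\}$, which is negligible. Thus $Y$ equals $W^{-1}$ up
to a negligible error, which is the claimed accuracy if $s=0$. Also
$\en{Y-G}\le L^{-2}/d$.

Let $Y_m$ be the computed power of $Y$. By~\eqref{eq:power},
$\en{Y_m-G^m}\le d^{-m}/(4n)$. Draw discs of radius $d^{-m}/(4n)$ around the
eigenvalues of $G^m$. By the Bauer--Fike theorem and the continuity of
eigenvalues, each connected component of their union contains an eigenvalue of
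$Y_m$. Hence $\rho(Y_m)\ge d^{-m}/2$. Lemmas~\ref{lem:karp} and~\ref{lem:norm}
now give
$$
\frac{d^{-m}}{2n}\le 2^h\le16M^2d^{-m}.
$$
As $2^m\ge M^4$, we get $d/2\le2^{-h/m}\le2d$. The step
$2^{-\lceil h/m\rceil-4}$ therefore lies in $[d/64,d/8]$. Allowing for rounding,
$s$ decreases by at most $d/7$, and by at least $d/100$ unless it reaches $0$.
The residual grows by at most $(d/7)\en Y\le2/7$, which completes the induction.

The function $d$ is $1$-Lipschitz. So every step that does not reach $0$
contributes at least $1/200$ to $\ell(\phi)$, and this bounds the number of
passes.

A random ray comes within $L^{-4}$ of a given $z_j$ with probability at most
$L^{-3}$. So $\phi$ is clear with probability at least $1-nL^{-3}$. The interval
$0\le s\le1/(2L)$ contributes at most $1$ to $\ell(\phi)$. Split the rest into
$O(\log L)$ intervals $[a,2a]$. The set $\{\zeta:1/d(\zeta)>y\}$ has area at most
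$\pi n/y^2$. Passing from polar coordinates to area measure, we get
$$
\E\int_a^{2a}\frac{ds}{d(se^{\ii\phi})}
\le\frac1{2\pi a}\iint_{|\zeta|\le2a}\frac1{d(\zeta)}
\le\frac1{2\pi a}\int_0^\infty\min\Big\{4\pi a^2,\frac{\pi n}{y^2}\Big\}\,dy
=2\sqrt n .
$$
Summing over the intervals completes the proof.
\end{proof}

A single step of \textsc{Sign} or \textsc{RealPart} can amplify an earlier error
by a power of $M$. The next lemma shows that these amplifications do not
compound. Functions of matrices are defined by the holomorphic functional
calculus.

\begin{lemma}\label{lem:chain}
Let $Z_0$ be spectral, and let $Z_t=g_t(Z_{t-1})$ for $1\le t\le T\le L$. Suppose
that for all $0\le s<t\le T$ the function $g_{t,s}=g_t\circ\dots\circ g_{s+1}$ is
holomorphic, with modulus at most $L$, on the closed discs of radius $1/L$
around the eigenvalues of $Z_s$. Let $X_0,\dots,X_T$ be matrices such that
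$\en{X_0-Z_0}\le e_0$ and
$$
\en{X_t-g_t(X_{t-1})}\le e\quad\text{whenever}\quad\en{X_{t-1}-Z_{t-1}}\le r,
$$
where $L^4(e+e_0)\le r\le1/(4L)$. Then, for all $t$,
$$
\en{X_t-g_{t,0}(X_0)}\le L^4e\qquad\text{and}\qquad\en{X_t-Z_t}\le L^4(e+e_0).
$$
\end{lemma}

\begin{proof}
Let $X$ and $X'$ be within $1/(2L)$ of $Z_s$. The boundary of the union of the
discs has length at most $2\pi n/L$, and on it the resolvents of $X$ and $X'$
have norm at most $2L$. Integrating over this boundary,
$$
g_{t,s}(X)-g_{t,s}(X')=\frac1{2\pi\ii}\oint g_{t,s}(\zeta)\,
(\zeta I-X)^{-1}(X-X')(\zeta I-X')^{-1}\,d\zeta .
$$
Hence $\en{g_{t,s}(X)-g_{t,s}(X')}\le4nL^2\en{X-X'}\le L^3\en{X-X'}$.

Now use induction on $t$, with $g_{t,t}$ the identity. For $1\le s<t$, both $X_s$
and $g_s(X_{s-1})$ are within $r+e\le1/(2L)$ of $Z_s$. So each term in
$$
X_t-g_{t,0}(X_0)=\sum_{s=1}^t\Big(g_{t,s}(X_s)-g_{t,s}\big(g_s(X_{s-1})\big)\Big)
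$$
has norm at most $L^3e$. This proves the first bound. The second follows because
$\en{g_{t,0}(X_0)-Z_t}\le L^3e_0$.
\end{proof}

\begin{lemma}\label{lem:real}
With probability at least $9/10$, \textsc{RealPart}$(A)$ ends within
$O(n^{3.5}\log^4M)$ operations, and its output is at negligible distance from a
spectral matrix $H=\sum_jh_jP_j$ with
\begin{equation}\label{eq:labels}
h_j\in[-1,1]\ \text{ for all }j,\qquad |h_j-h_k|\ge M^{-4}\ \text{ for all }j\ne k.
\end{equation}
Neither this event nor $H$ depends on the admissible scaling.
\end{lemma}

\begin{proof}
Let $\delta=M^{-6}$, and let $\sgn z$ denote the sign of $\re z$.

We first analyze \textsc{Sign}. Let $Z$ be spectral, with $|z_j|\le2$ and
$|\re z_j|\ge\delta$, and let $\en{X-Z}\le L^{-12}$. We claim that
\textsc{Sign}$(X)$ returns $\sgn X$ with negligible error, provided that each
angle it draws is clear for the corresponding exact iterate of $Z$.

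The iterated map $g(z)=(z+1/z)/2$ is odd, so consider the right half-plane. There
$w(z)=(z-1)/(z+1)$ satisfies $w(g(z))=w(z)^2$ and $|w'|\le2$. The set
$\Omega_a=\{z:|w(z)|\le1-a\}$ is invariant under $g$, and its points satisfy
$\re z\ge a/2$ and $|z|\le2/a$. Since $1-|w(z)|^2=4\re z/|z+1|^2$, the
eigenvalues of $Z$ lie in $\pm\Omega_{\delta/5}$, and so do those of all its exact
iterates. In particular Lemma~\ref{lem:invert} applies to these iterates. As
$1/L\le\delta/20$, the discs of radius $1/L$ around their eigenvalues lie in
$\pm\Omega_{\delta/10}$, where all iterates of $g$ are bounded by
$20/\delta\le L$.

Apply Lemma~\ref{lem:chain} with $r=L^{-7}$, $e_0=L^{-12}$, and a negligible $e$.
The output is at negligible distance from $g^{\circ k}(X)$, where $k$ is the
number of repetitions. Since $2^k\ge10b/\delta$, we have
$|g^{\circ k}-\sgn|\le4u$ on $\pm\Omega_{\delta/10}$. Cauchy's formula on the same
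discs gives $\en{g^{\circ k}(X)-\sgn X}\le8nu$. This proves the claim.

We turn to \textsc{RealPart}. Let $Z_0=\omega A+\nu I$, with eigenvalues $z_j$,
and recall that $2^{-T}=M^{-4}$. Consider the following two conditions.
\begin{enumerate}
\item[(a)] $|\re z_j-\re z_k|\ge4M^{-4}$ for all $j\ne k$.
\item[(b)] Every $\re z_j$ is at distance at least $\delta$ from $M^{-4}\mathbb Z$.
\end{enumerate}
Since $\gamma\ge1/M$, a given pair violates (a) with probability at most
$4M^{-3}$. A given index violates (b) with probability $2M^{-2}$. So both
conditions hold with probability at least $1-2/M$. Assume that they do.

Put $g_t(z)=z-2^{-t}\sgn z$ and $Z_t=g_t(Z_{t-1})$. Each step moves each
eigenvalue by a real multiple of $M^{-4}$, so (b) holds for every $Z_t$. By
induction, the eigenvalues of $Z_t$ have real parts in $[-2^{-t},2^{-t}]$, and
their imaginary parts stay in $[-1/2,1/2]$. On the disc of radius $1/L<\delta$
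around an eigenvalue of $Z_s$, the function $g_{t,s}$ is a translation, and its
modulus is at most $2$. By the claim, Lemma~\ref{lem:chain} applies with
$r=L^{-12}$ and with negligible $e$ and $e_0$. So the output is at negligible
distance from $H=Z_0-Z_T$. The eigenvalue $h_j$ of $H$ has the form
$\sum_{t=1}^T\pm2^{-t}$ and is within $M^{-4}$ of $\re z_j$. Together with (a),
this gives~\eqref{eq:labels}.

There are $O(\log^2M)$ calls to \textsc{Invert}. Their exact iterates are
determined by $\omega$ and $\nu$, and are independent of the angles. By
Lemma~\ref{lem:invert} and Markov's inequality, with probability at least $19/20$
all the angles are clear and the values $\ell(\phi)$ sum to $O(\sqrt n\log^3M)$.
A pass of \textsc{Invert} takes $O(n^3\log\log M)$ operations, so the time bound
follows.
\end{proof}

If the spectrum is real, then $H=A$ satisfies~\eqref{eq:labels}
by~\eqref{eq:sizes}. From now on we treat the two cases together. Let
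$F_t=\exp(\ii(\alpha_tH+\beta_tH^2))$, and let $R$ be the matrix obtained in line
8 of Algorithm~\ref{alg:main} by using the exact matrices $F_t$.

\begin{lemma}\label{lem:sample}
Fix a scaling $\x^*$, and suppose that $H$ satisfies~\eqref{eq:labels}. With
probability at least $9/10$, we have $R_{kl}^2\ge(1-\theta)q_{kl}^2$ for all $k,l$,
and $\|R\|_{\x^*}^2\le(1+\theta)\|Q\|_{\x^*}^2$.
\end{lemma}

\begin{proof}
Fix $k,l,t$. Put $c_j=(P_j)_{kl}$, $q=q_{kl}$, $\delta=M^{-4}$, and
$\xi_j=\exp(\ii(\alpha_th_j+\beta_th_j^2))$. We bound the first two moments of
$$
Y=|(F_t)_{kl}|^2=\Big|\sum_jc_j\xi_j\Big|^2,
$$
using $\sum_j|c_j|^2=q^2$ and $\sum_j|c_j|\le\sqrt n\,q$. For real $\sigma\ne0$ we
have $|\E e^{\ii\sigma\alpha_t}|\le M^{-10}/|\sigma|$, and the same holds for
$\beta_t$. Expanding the square gives
$|\E Y-q^2|\le nM^{-6}q^2\le\theta q^2/2$.

The terms of $Y^2$ are indexed by quadruples $y_1,y_2,y_3,y_4$ of eigenvalues of
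$H$. The random factor in a term is
$\exp(\ii(\alpha_t\sigma_1+\beta_t\sigma_2))$, where
$$
\sigma_1=y_1+y_2-y_3-y_4,\qquad\sigma_2=y_1^2+y_2^2-y_3^2-y_4^2 .
$$
The terms in which the multisets $\{y_1,y_2\}$ and $\{y_3,y_4\}$ are equal
contribute at most $2q^4$. If the multisets differ but share an element, then
$|\sigma_1|\ge\delta$. If they are disjoint, then the identity
$$
(y_1-y_3)(y_1-y_4)=y_1\sigma_1+\tfrac12\sigma_2-\tfrac12(y_1+y_2+y_3+y_4)\sigma_1
$$
gives $\delta^2\le3|\sigma_1|+|\sigma_2|/2$. In both cases
$\max\{|\sigma_1|,|\sigma_2|\}\ge\delta^2/4$, so the expectation of the random
factor has modulus at most $4M^{-2}$. Therefore
$\E Y^2\le(2+4n^2M^{-2})q^4\le3q^4$.

Since $Y\ge0$, we have $\E e^{-sY}\le\exp(-s\E Y+s^2\E Y^2/2)$ for all $s\ge0$. By
the usual exponential moment argument, the mean of $N$ independent copies of $Y$
is below $(1-\theta)q^2$ with probability at most
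$e^{-N\theta^2/24}\le(2n)^{-10}$. So the first assertion fails with probability
at most $1/20$.

The variable $\|F_t\|_{\x^*}^2$ is a non-negative combination of the variables
$Y$. Its mean is at most $(1+\theta/2)\|Q\|_{\x^*}^2$, and by Minkowski's
inequality its second moment is at most $3\|Q\|_{\x^*}^4$. By Chebyshev's
inequality, the second assertion fails with probability at most
$12/(N\theta^2)\le1/20$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\x^*$ with $S_A(\x^*)\le(1+\theta)S^*$. The conclusions of
Lemmas~\ref{lem:real} and~\ref{lem:sample} both hold with probability at least
$4/5$. Assume that they do.

Let $\x$ be any admissible scaling. The matrix that is raised to a power in line
6 is within $3M^{-30}$ of $\exp(\ii M^{-25}(\alpha_tH+\beta_tH^2))$, whose norm is
$1$. By~\eqref{eq:power}, $\en{\hat F_t-F_t}\le M^{-4}$, so
$\|\hat F_t-F_t\|_\x\le M^{-2}$. Now $\|R\|_\x^2=\frac1N\sum_t\|F_t\|_\x^2$, and
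the same relation holds between $\hat R$ and the $\hat F_t$ up to a negligible
relative error. Put $\hat S(\x)=\|A\|_\x\|\hat R\|_\x$. Since $\|Q\|_\x\ge1$, the
triangle inequality and Lemma~\ref{lem:sample} give
\begin{equation}\label{eq:estimate}
\hat S(\x)\ge(1-2\theta)S_A(\x)\ \text{ for all admissible }\x,
\qquad\hat S(\x^*)\le(1+2\theta)S_A(\x^*).
\end{equation}

The objective in line 10 is $f_C(2\x)$ for
$c_{kl}=\tau|a_{kl}|^2+\tau^{-1}\hat R_{kl}^2$. The matrix $C$ is not nilpotent,
because $A$ is not, so Lemma~\ref{lem:balance} applies. The objective is at least
$2\hat S(\x)$ for all $\tau$ and $\x$. By~\eqref{eq:sizes}
and~\eqref{eq:estimate}, one of the values of $\tau$ is within a factor of
$1+\theta$ of $\|\hat R\|_{\x^*}/\|A\|_{\x^*}$. For this value, the objective at
$\x^*$ is at most $2(1+\theta)\hat S(\x^*)$. Allowing a factor of $1+\theta$ for
Lemma~\ref{lem:balance} and another for rounding, we get
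$\hat S(\hat\x)\le(1+\theta)^3\hat S(\x^*)\le(1+\theta)^6S^*$.

We cannot yet apply~\eqref{eq:estimate} to $\hat\x$, since we have not shown that
it is admissible. However, $\ln\hat S$ is convex, so $\hat S\le(1+\theta)^6S^*$
on the whole segment from $\x^*$ to $\hat\x$. Suppose that
$S_A(\hat\x)>(1+\eps)S^*$. By continuity, some $\x$ on the segment has
$S_A(\x)=(1+\eps)S^*$. This $\x$ is admissible, so
$(1-2\theta)(1+\eps)\le(1+\theta)^6$. That is false for $\theta=\eps/20$. Hence
$S_A(\hat\x)\le(1+\eps)S^*$.

Lines 4--8 take $O(Nn^3\log M)$ operations. Lines 9--11 apply
Lemma~\ref{lem:balance} $O(\theta^{-1}\log M)$ times. Together they take
$O(\eps^{-2}n^3\log^4M)$ operations, and Lemma~\ref{lem:real} accounts for line 3.
\end{proof}

We remark that the model does not hide long numbers in the exponents. Let
$W=M+\|A\|_F$, after normalization. The formula
$P_j=\prod_{k\ne j}(A-\lambda_kI)/(\lambda_j-\lambda_k)$ bounds the entries of $Q$
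by $W^{O(n)}$. Shrinking gaps as in Lemma~\ref{lem:balance}, we may take
$\|\x^*\|_\infty=O(n^2\log W)$. In a successful run, every matrix $X$ computed in
lines 1--8 has $\|X\|_{\x^*}\le M^{O(\log M)}$. So the logarithms of the entries
are bounded above by a polynomial in $n$ and $\log W$, and hence so is the range
of $\hat\x$. The proof uses only scalings between $\x^*$ and $\hat\x$. Numbers
below $\exp(-(n\log W)^c)$, for a suitable constant $c$, can therefore be replaced
by zero, and exponents of $O(\log n+\log\log W)$ bits suffice.

\section{The Cost of Strict Balancing}\label{sec:harm}

Following~\cite{ORY17}, a matrix is \emph{strictly $\eps$-balanced} in the $L_p$
norm if, for every $k$, the norms of its $k$-th row and column, with the diagonal
omitted, are within a factor of $1+\eps$ of each other.

\begin{theorem}\label{thm:harm}
For every even $n$ there is a real $n\times n$ matrix $A$, with at most six
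non-zero entries per row, each of modulus between $1/4$ and $5/4$, that has
distinct real eigenvalues, $\kappa_j(A)\le2$ for all $j$, $S^*=O(n)$, and
$S^*/\gamma=O(n^3)$, and that satisfies the following.
\begin{enumerate}
\item For every $p\in[1,\infty)$ there is $c_p>0$, independent of $n$, such that
if $\eps\le c_p/n$ and $DAD^{-1}$ is strictly $\eps$-balanced in the $L_p$ norm,
then $\kappa_j(DAD^{-1})\ge2^{n/4}/(n+1)^3$ for all $j$.
\item There is a matrix $B$, diagonally similar to $A$, such that $|B|=|B^T|$ and
every scaling $\x$ has
$\max\{S_B(\x),S_{B^T}(\x)\}\ge2^{n/2}/(n+1)^3$.
\end{enumerate}
\end{theorem}

Both $B$ and $B^T$ have optimal sensitivity $O(n)$. A rule that sees only
magnitudes cannot tell them apart, so it loses a factor of $2^{\Omega(n)}$ on one
of them (with probability at least $1/2$, if it is randomized).

\begin{proof}
Let $n=2m$, and let $T$ be the adjacency matrix of the path on $n$ nodes. Its
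eigenvalues are $2\cos\frac{j\pi}{n+1}$, so $\gamma=\Omega(n^{-2})$. Its unit
eigenvectors $v_j$ have coordinates $\sqrt{2/(n+1)}\,\sin\frac{jk\pi}{n+1}$.
Define the block diagonal matrices
$$
O=I_m\otimes\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad
F=I_m\otimes\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad
G=\diag(1,2,\dots,2^{m-1})\otimes I_2 .
$$
The matrix $O$ is symmetric and orthogonal, and it commutes with $G$. Put
$$
A=OF^{-1}TFO,\qquad B=G^{-1}AG=O(FG)^{-1}T(FG)O .
$$
Multiplying out, $B$ is block tridiagonal. Its blocks below, on, and above the
diagonal are, respectively,
$$
\frac12\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\qquad
\frac14\begin{pmatrix}5&-3\\3&-5\end{pmatrix},\qquad
\frac12\begin{pmatrix}1&1\\-1&-1\end{pmatrix}.
$$
So $|B|$ is symmetric, and $B$ is exactly balanced in every $L_p$ norm. The matrix
$A$ is obtained by doubling the lower blocks and halving the upper ones.

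We have $\kappa_j(A)=\|F^{-1}v_j\|_2\|Fv_j\|_2\le2$, and hence $S^*\le S(A)=O(n)$.
The first and last diagonal entries of $FG$ are $1$ and $2^m$. Keeping one
coordinate of each vector,
\begin{equation}\label{eq:bad}
\kappa_j(B)=\|(FG)^{-1}v_j\|_2\,\|FGv_j\|_2
\ge2^m\cdot\frac2{n+1}\sin^2\frac{j\pi}{n+1}\ge\frac{2^m}{(n+1)^3}.
\end{equation}

For the first assertion, write the strictly $\eps$-balanced matrix as the scaling
of $B$ by some $\x$. Let $r_k$ and $c_k$ be the sums of the $p$-th powers of the
moduli of the off-diagonal entries in its $k$-th row and column. Strict balance
gives $r_k-c_k\le p\eps r_k$. Let $\Delta$ be the maximum of $x_k-x_l$ over the
non-zero off-diagonal entries $B_{kl}$. Suppose that $\Delta>0$, let $(k,l)$ attain
it, and let $U=\{j:x_j\ge x_k\}$. Because $|B|$ is symmetric, each pair of opposite
entries that crosses $U$ contributes a non-negative amount to
$\sum_{j\in U}(r_j-c_j)$. There are at most $5n$ non-zero off-diagonal entries in
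$B$, each of modulus $1/2$ or $3/4$. Therefore
$$
2^{-p}\big(e^{p\Delta}-e^{-p\Delta}\big)\le\sum_{j\in U}(r_j-c_j)
\le p\eps\cdot5n\,(3/4)^p\,e^{p\Delta}.
$$
This says that $1-e^{-2p\Delta}\le5p(3/2)^p\eps n$. So $e^\Delta\le\sqrt2$ if
$c_p$ is small enough. The graph of $B$ has diameter at most $m$, so the
coordinates of $\x$ differ by at most $m\Delta$. Scaling by $\x$ thus reduces the
norm of a projector by a factor of at most $2^{m/2}$, and the assertion follows
from~\eqref{eq:bad}.

For the second assertion, note that $S_{B^T}(\x)=S_B(-\x)$. Since $\ln S_B$ is
convex, $S_B(\x)\,S_B(-\x)\ge S(B)^2$. Finally, $S(B)\ge2^m/(n+1)^3$
by~\eqref{eq:bad}.
\end{proof}

\end{document}
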